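\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\dom}{\mathrm{dom}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bs}{\mathbf{S}}
\newcommand{\bt}{\mathbf{T}}

\title{Composition without Nesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order tgds (SO tgds) are known to specify exactly the compositions of
schema mappings given by source-to-target tgds (st-tgds). Arenas, Fagin and
Nash showed that st-SO dependencies, together with constraints on the final
target, play the same role when the mappings may also have target egds and
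weakly acyclic sets of target tgds. Their hardest results say that nested
function symbols can be eliminated from both languages. In particular, a
composition of any finite number of st-tgd mappings is a composition of two.

We give one short proof of both denesting theorems. It rests on a change in the
order of two operations. When an unnested SO tgd is composed with a finite set
of st-tgds, one can unfold the premises first and Skolemize afterwards, and then
no nested term is ever created. We also give short, complete proofs of the
characterization of compositions by st-SO dependencies, and of the fact that SO
tgds, even with arbitrary source and target constraints, cannot take their
place.
\end{abstract}

\section{Introduction}

A schema mapping tells us which databases over a target schema are acceptable
translations of a database over a source schema. When data is translated several
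times in succession, as happens when a schema evolves, the overall effect is the
\emph{composition} of the mappings. Which language do we need to write this
composition down?

For \emph{st-tgd mappings}, those given by finitely many source-to-target
tuple-generating dependencies, the question was answered by Fagin, Kolaitis,
Popa and Tan~\cite{FKPT05}. The compositions of such mappings are precisely the
mappings specified by \emph{SO tgds}, which have existentially quantified
function symbols. Nash, Bernstein and Melnik~\cite{NBM05} studied composition
for constraints that need not be source-to-target. Arenas, Fagin and
Nash~\cite{AFN11} considered \emph{standard} mappings, which have st-tgds, target
egds, and a weakly acyclic set of target tgds. They showed that the compositions
of standard mappings are captured by \emph{st-SO dependencies} (SO tgds that may
have equalities as conclusions), together with constraints on the final target.

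In both settings, the usual composition procedure nests function symbols more
deeply with every mapping composed. The results that \cite{AFN11} singles out as
its most difficult are that nesting can always be removed, from SO tgds and from
st-SO dependencies. An unexpected consequence is that two st-tgd mappings can do
the work of any finite number.

The only proofs of these denesting theorems that we know of are the two
in~\cite{AFN11}. For st-SO dependencies, a function symbol is introduced for each
``skeleton'' of a term, and congruence axioms tie the new symbols together. These
axioms have equalities as conclusions, so SO tgds need a second construction. It
treats depth two, by running through the forms of all terms that an inner term
might equal and selecting canonical names for values with a linear order. Greater
depths are then handled by an induction that uses both the decomposition theorem
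and the composition algorithm of~\cite{FKPT05}. Other nesting-free languages
answer different questions: Libkin and Sirangelo~\cite{LS08} drop the safety
condition, and Arenas et al.~\cite{APRR13} preserve the certain answers of
conjunctive queries rather than logical equivalence.

Our main contribution is a proof that needs neither construction. The idea can be
seen by composing $A(x)\to B(f(x))$ with $B(z)\to\exists y\,C(z,y)$. The
algorithm of~\cite{FKPT05} Skolemizes the second dependency and then unfolds its
premise, which gives $A(x)\to C(f(x),g(f(x)))$. Suppose that we unfold first. We
obtain
\[
A(x)\to\exists y\,C(f(x),y),
\qquad\text{which Skolemizes to}\qquad
A(x)\to C(f(x),h(x)).
\]
A Skolem function takes universally quantified \emph{variables} as its arguments,
so if we Skolemize last there is no nesting. To denest a dependency, we therefore
split it into a chain of first-order mappings and compose them again from left to
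right in this way. The same argument serves both languages and every depth, and
it uses no skeletons, congruence axioms or canonical names.

The ingredients are old. The splitting is due to Fagin et
al.~\cite[Theorems 8.2 and 8.4]{FKPT05} and was extended to st-SO dependencies
in~\cite{AFN11}; we include a full proof. Unfolding is classical. It underlies
the result of~\cite{FKPT05} that full st-tgds composed with st-tgds give st-tgds,
and Buron, Mugnier and Thomazo~\cite{BMT21} study versions of it for rules with
existential quantifiers. What we add is the observation that postponing
Skolemization keeps a composition unnested, and that this proves the denesting
theorems.

We go on to prove the characterization of compositions of standard mappings. The
remaining step uses an idea of~\cite{NBM05}, which \cite{AFN11} demonstrates on
an example: an intermediate relation can be represented by an equation. We treat
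the whole chain of mappings at once and write down the intermediate instance
explicitly, so that closure of the second-order language under composition is a
corollary instead of a prerequisite. We close with a proof that SO tgds do not
suffice for standard mappings, which avoids the locality theory used
in~\cite{AFN11}. No outside result is used, except in the algorithmic
Corollary~\ref{cor-ptime}.

\section{Preliminaries}

A \emph{schema} is a finite set of relation symbols. An \emph{instance} $I$ is a
finite set of facts $R(\bar a)$ with entries from a countably infinite set
$\mathbf D$ of constants and nulls, and $\dom(I)$ is the set of values that occur
in $I$. The source instance of a composition contains only constants, while
intermediate and target instances may also contain nulls.

\subsection{First-order dependencies and schema mappings}

A \emph{tgd} is a sentence $\forall\bar x\,(\varphi\to\exists\bar y\,\psi)$, and
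an \emph{egd} is a sentence $\forall\bar x\,(\varphi\to x_i=x_j)$. Here $\varphi$
and $\psi$ are conjunctions of relational atoms whose arguments are variables,
and every variable of $\bar x$ occurs in $\varphi$. We usually omit the universal
quantifiers. The \emph{frontier} consists of the universal variables that occur
in the conclusion. In an \emph{st-tgd} from $\bs$ to $\bt$, the premise is over
$\bs$ and the conclusion is over the disjoint schema $\bt$.

A \emph{position} is an argument place of a relation symbol. The
\emph{dependency graph} of a set of tgds has the positions as nodes. Whenever a
frontier variable $x$ of a tgd occurs in the premise at position $p$, there is an
edge from $p$ to each position where $x$ occurs in the conclusion, and a
\emph{special} edge from $p$ to each position where an existential variable
occurs in the conclusion. The set is \emph{weakly acyclic} if no cycle contains a
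special edge~\cite{FKMP05}.\footnote{In \cite{AFN11}, special edges also leave
the positions of the other premise variables, which gives a more restrictive
notion. Our results hold with either definition.}

A \emph{schema mapping} from $\bs$ to $\bt$ is a set $\M$ of pairs $(I,J)$ of
instances of $\bs$ and $\bt$. If $(I,J)\in\M$, then $J$ is a \emph{solution} for
$I$. The composition $\M\circ\M'$ consists of the pairs $(I,J)$ such that
$(I,K)\in\M$ and $(K,J)\in\M'$ for some instance $K$. An \emph{st-tgd mapping} is
specified by finitely many st-tgds. A \emph{standard} mapping may also have
finitely many \emph{target constraints}, namely egds and a weakly acyclic set of
tgds over its target schema.

\subsection{Second-order dependencies}

Terms are built from variables and function symbols. A variable has
\emph{depth}~$0$, and the depth of $f(t_1,\dots,t_k)$ is one more than the largest
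depth of the $t_i$. For $k=0$ we take the depth to be $1$. (It is $0$
in~\cite{AFN11}; our choice only strengthens the denesting theorem.)

\begin{definition}[\cite{FKPT05,AFN11}]
A \emph{clause} from $\bs$ to $\bt$ is a formula
$\forall\bar x\,(\varphi\to\alpha)$, all of whose variables are in $\bar x$, such
that
\begin{enumerate}[(1)]\itemsep=0pt
\item $\varphi$ is a conjunction of atoms over $\bs$ whose arguments are
variables, and of equalities between terms;
\item $\alpha$ is an atom over $\bt$ whose arguments are terms, or an equality
between terms;
\item (\emph{safety}) every variable of $\bar x$ occurs in a relational atom of
$\varphi$.
\end{enumerate}
An \emph{st-SO dependency} is a sentence $\exists\bar f\,\Phi$, where $\Phi$ is a
finite conjunction of clauses with function symbols $\bar f$. It is an \emph{SO
tgd} if no conclusion is an equality, and it is \emph{unnested} if all its terms
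have depth at most $1$.
\end{definition}

We may also write a conjunction as a conclusion, since it can be split into
several clauses. Quantifiers and functions range over a countably infinite
universe that contains the values of the instances. Any two such universes are
related by a bijection that fixes these values, so we always use $\mathbf D$. A
mapping is \emph{SO-standard} if it is specified by an st-SO dependency and by
target constraints of the kind allowed in a standard mapping.

We use two routine devices. To \emph{Skolemize}
$\forall\bar x\,(\varphi\to\exists\bar y\,\psi)$ is to replace each $y$ in
$\bar y$ by $g_y(\bar u)$, where $g_y$ is a new function symbol and $\bar u$ is
the frontier. With the $g_y$ existentially quantified, the result is equivalent
to the original formula, also when $\varphi$ and $\psi$ contain other function
symbols. In particular, every st-tgd mapping is specified by an unnested SO tgd.
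Second, a premise may contain a \emph{guard} $\dom(x)$, which says that $x$
occurs in a source fact. This abbreviates finitely many dependencies, one for
each source position, in which the guard is replaced by an atom with $x$ at that
position and new variables elsewhere.

Conjunctions may be empty.\footnote{A reader who requires a relational atom in
every premise should add a guard $\dom(w)$, with $w$ new, to each premise we
construct that has none. This affects only the empty source instance. Under that
requirement, both sides of each of our equivalences relate the empty instance to
all instances that satisfy the final target constraints.}

\section{Collapsing Results: Unfold First, Skolemize Last}
\label{sec-collapse}

In this section we prove the two denesting theorems
of~\cite[Theorems 7.1 and 7.2]{AFN11}, which we state together.

\begin{theorem}\label{thm-denest}
From every st-SO dependency $\sigma$ one can construct an equivalent unnested
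st-SO dependency $\sigma^\star$. If $\sigma$ is an SO tgd, then so is
$\sigma^\star$.
\end{theorem}

The proof also yields the characterization of SO tgds from~\cite{FKPT05} and the
collapse to two mappings from~\cite{AFN11}.

\begin{corollary}\label{cor-collapse}
The following are equivalent for a schema mapping $\M$.
\begin{enumerate}[(1)]\itemsep=0pt
\item $\M$ is specified by an SO tgd.
\item $\M$ is a composition of finitely many st-tgd mappings.
\item $\M$ is specified by an unnested SO tgd.
\item $\M$ is a composition of two st-tgd mappings.
\end{enumerate}
\end{corollary}

We need two lemmas. The first is the observation described in the introduction.

\begin{lemma}\label{lem-unfold}
Let $\M_{12}$ be specified by an unnested SO tgd from $\bs_1$ to $\bs_2$, and let
$\M_{23}$ be specified by a finite set $\Sigma$ of st-tgds from $\bs_2$ to
$\bs_3$ and egds over $\bs_2$. Then $\M_{12}\circ\M_{23}$ is specified by an
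unnested st-SO dependency, which is an SO tgd if $\Sigma$ contains no egds.
\end{lemma}

\begin{proof}
Let $\exists\bar f\,\Phi$ specify $\M_{12}$. Given $I$ and an interpretation of
$\bar f$, collect the facts that $\Phi$ demands:
\begin{equation}\label{eq-least}
K(I,\bar f)=\{R(\bar t(\bar a)) \mid
\varphi(\bar x)\to R(\bar t(\bar x))\text{ is a clause of }\Phi
\text{ and }\varphi(\bar a)\text{ holds in }I\}.
\end{equation}
This set is finite by safety, and $(I,K')$ satisfies $\Phi$ if and only if
$K'\supseteq K(I,\bar f)$. Since $\bs_2$ occurs in $\Sigma$ only in premises,
deleting facts from $K'$ cannot violate $\Sigma$. So $(I,J)$ is in
$\M_{12}\circ\M_{23}$ if and only if $(K(I,\bar f),J)\models\Sigma$ for some
interpretation of $\bar f$.

Write each member of $\Sigma$ as
\begin{equation}\label{eq-rule}
R_1(\bar z_1)\wedge\dots\wedge R_m(\bar z_m)\wedge\varepsilon(\bar z)
\ \to\ \exists\bar y\,\psi(\bar z,\bar y),
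\end{equation}
where no variable is repeated in $\bar z=\bar z_1\cdots\bar z_m$, and
$\varepsilon$ is a conjunction of equalities between variables that records the
original repetitions. For an egd, $\bar y$ is empty and $\psi$ is an equality.
For every choice of clauses $\varphi_i\to R_i(\bar t_i)$ of $\Phi$
($1\le i\le m$), not necessarily distinct and with their variables renamed apart,
form the \emph{unfolding}
\begin{equation}\label{eq-unfolded}
\forall\bar x\,\bigl(\varphi_1\wedge\dots\wedge\varphi_m\wedge\varepsilon(\bar t\,)
\ \to\ \exists\bar y\,\psi(\bar t,\bar y)\bigr).
\end{equation}
Here $\bar t=\bar t_1\cdots\bar t_m$, and $\bar x$ lists the variables of the
chosen clauses. By~\eqref{eq-least}, the pair $(K(I,\bar f),J)$
satisfies~\eqref{eq-rule} if and only if $(I,J)$ satisfies all its unfoldings
under the same interpretation of $\bar f$.

Now Skolemize the finitely many unfoldings, take their conjunction, and
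existentially quantify $\bar f$ and the new function symbols. The result
specifies $\M_{12}\circ\M_{23}$. It is safe because the chosen clauses are. It is
unnested because $\varepsilon$ and $\psi$ contain no function symbols, so each
term is either an entry of $\bar t$ or a new symbol applied to variables. Only
the egds of $\Sigma$ give rise to equalities in conclusions.
\end{proof}

The second lemma is the decomposition of~\cite{FKPT05}, with equalities in
conclusions turned into egds as in~\cite{AFN11}.

\begin{lemma}\label{lem-split}
Let $d\ge1$, and let $\sigma$ be an st-SO dependency from $\bs$ to $\bt$ whose
terms have depth at most $d$. Then $\sigma$ specifies a composition
$\M_1\circ\dots\circ\M_{d+1}$, where $\M_1,\dots,\M_d$ are st-tgd mappings, and
$\M_{d+1}$ is specified by finitely many st-tgds and egds, the egds being over
its source schema. If $\sigma$ is an SO tgd, there are no egds.
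\end{lemma}

\begin{proof}
Extend $\bs$ by a $(k+1)$-ary relation $F_f$ for each $k$-ary function symbol $f$
of $\sigma$. The $d$ intermediate schemas are disjoint copies of this extended
schema, which we identify in the notation. For $1\le i\le d$, the st-tgds of
$\M_i$ copy every relation of its source schema and say, for every $f$,
\[
\dom(z_1)\wedge\dots\wedge\dom(z_k)\ \to\ \exists y\,F_f(z_1,\dots,z_k,y).
\]
The mapping $\M_{d+1}$ is specified by the \emph{flattenings} of the clauses of
$\sigma$. To flatten a clause, take a variable $z_t$ for each of its subterms
$t$, with $z_x=x$ for a variable $x$. Replace every argument $t$ of an atom or
equality by $z_t$, and add $F_f(z_{t_1},\dots,z_{t_k},z_t)$ to the premise for
every subterm $t=f(t_1,\dots,t_k)$. The equalities of the premise are now between
variables, and can be removed by identifying variables. So the flattening is
equivalent to an st-tgd if the conclusion is relational, and to an egd otherwise.

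Assume that $(I,J)\models\sigma$, and fix functions that witness this. Let
$K_0=I$, and let $K_i$ consist of $K_{i-1}$ and all facts
$F_f(\bar a,f(\bar a))$ with $\bar a$ over $\dom(K_{i-1})$. Then
$(K_{i-1},K_i)\in\M_i$ for $1\le i\le d$. The $\bs$-facts of $K_d$ are those of
$I$, and its $F_f$-facts lie in the graph of $f$. Hence an assignment that
satisfies a flattened premise in $K_d$ gives each $z_t$ the value of $t$, and
satisfies the original premise in $I$. The conclusion follows, so
$(K_d,J)\in\M_{d+1}$.

Conversely, let $I=K_0\subseteq K_1\subseteq\dots\subseteq K_d$ witness that
$(I,J)$ is in the composition. To define $f(\bar a)$, take the least
$i\in\{1,\dots,d\}$ such that $\bar a$ is over $\dom(K_{i-1})$, and choose a
value $b$ with $F_f(\bar a,b)\in K_i$. If there is no such $i$, choose any value.
Since the $K_i$ increase, for \emph{every} $i\in\{1,\dots,d\}$ we have
\begin{equation}\label{eq-graph}
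F_f(\bar a,f(\bar a))\in K_i
\quad\text{whenever $\bar a$ is over }\dom(K_{i-1}).
\end{equation}
Take an assignment that satisfies the premise of a clause of $\sigma$ in $I$. By
safety its values lie in $\dom(K_0)$. By~\eqref{eq-graph} and induction on $i$,
the subterms of depth at most $i$ have values in $\dom(K_i)$, for $0\le i\le d$.
Give each $z_t$ the value of $t$. By~\eqref{eq-graph} again, the flattened
premise holds in $K_d$. So the flattened conclusion holds, and it says the same
as the original one. Thus $(I,J)\models\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-denest}]
Split $\sigma$ into $\M_1\circ\dots\circ\M_{d+1}$ by Lemma~\ref{lem-split}.
Skolemize $\M_1$ to get an unnested SO tgd, and append $\M_2,\dots,\M_{d+1}$ one
at a time by Lemma~\ref{lem-unfold}. Egds occur only in the last step, and not at
all if $\sigma$ is an SO tgd.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-collapse}]
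Lemma~\ref{lem-split} gives (1)$\Rightarrow$(2) and, with $d=1$, also
(3)$\Rightarrow$(4). Repeated use of Lemma~\ref{lem-unfold} gives
(2)$\Rightarrow$(3). The implications (3)$\Rightarrow$(1) and
(4)$\Rightarrow$(2) are trivial.
\end{proof}

\begin{example}
The difficulty of denesting is illustrated in~\cite{AFN11} by
\[
\exists f\,\exists g\,\forall x\,\forall y\,
\bigl(P(x,y)\wedge f(g(x))=y\to Q(x,y)\bigr),
\]
where naming $g(x)$ by a new variable would violate safety. If we leave out the
copying tgds and those that are not needed here, the three mappings of
Lemma~\ref{lem-split} are
\begin{gather*}
P(x,y)\to\exists u\,F_g(x,u),\qquad\qquad F_g(x,u)\to\exists v\,F_f(u,v),\\
P(x,y)\wedge F_g(x,u)\wedge F_f(u,y)\to Q(x,y).
\end{gather*}
The first Skolemizes to $P(x,y)\to F_g(x,g(x))$. The second unfolds to
$P(x,y)\to\exists v\,F_f(g(x),v)$, which Skolemizes to
$P(x,y)\to F_f(g(x),h(x))$. Unfolding the third and simplifying, we get
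\[
\exists g\,\exists h\,\forall x\,\forall y\,\forall x'\,\forall y'\,
\bigl(P(x,y)\wedge P(x',y')\wedge g(x)=g(x')\wedge h(x')=y\to Q(x,y)\bigr).
\]
Nothing forces $h(x)=h(x')$ when $g(x)=g(x')$. The formula instead makes its
demand for every candidate $h(x')$ for the value $f(g(x))$, so any choice among
the candidates works.
\end{example}

\section{A Positive Result: Intermediate Constraints Can Be Absorbed}
\label{sec-positive}

We now allow target constraints in the mappings being composed. The next theorem
combines the characterization in~\cite[Section 6]{AFN11} with the corollaries for
standard mappings in~\cite[Section 7]{AFN11}.

\begin{theorem}\label{thm-standard}
Let $\M$ be a schema mapping from $\bs$ to $\bt$, and let $\Sigma_t$ be a finite
set consisting of egds and a weakly acyclic set of tgds over $\bt$. The following
are equivalent.
\begin{enumerate}[(1)]\itemsep=0pt
\item $\M$ is a composition of finitely many standard mappings, the last of which
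has target constraints $\Sigma_t$.
\item $\M$ is specified by an st-SO dependency together with $\Sigma_t$.
\item $\M$ is specified by an unnested st-SO dependency together with $\Sigma_t$.
\item $\M=\M_1\circ\M_2$ for standard mappings $\M_1$ and $\M_2$, where the
target constraints of $\M_1$ are egds and those of $\M_2$ are $\Sigma_t$.
\end{enumerate}
\end{theorem}

Before proving it, we draw two consequences, both also found in~\cite{AFN11}. The
first is immediate from the equivalence of (1) and (2).

\begin{corollary}
The composition of two SO-standard mappings is an SO-standard mapping, with the
target constraints of the second.
\end{corollary}

For the second, recall that a solution for $I$ is \emph{universal} if it maps
into every solution for $I$ by a homomorphism that fixes the constants.

\begin{corollary}\label{cor-ptime}
For each fixed SO-standard mapping, one can decide in polynomial time whether a
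source instance has a solution and, if it has, compute a universal one.
\end{corollary}

\begin{proof}
The same statement for standard mappings is proved in~\cite[Section 3]{FKMP05}.
Write the given mapping as in Theorem~\ref{thm-standard}(4), with intermediate
schema $\mathbf R$. As in~\cite{Fa07,AFN11}, view all the constraints of $\M_1$
and $\M_2$ as specifying one mapping from $\bs$ to $\mathbf R\cup\bt$. This
mapping is standard, since the edges contributed by the st-tgds of $\M_2$ lead
from $\mathbf R$ to $\bt$ and lie on no cycle. The $\bt$-parts of its solutions
are exactly the solutions under $\M_1\circ\M_2$. Hence the $\bt$-part of a
universal solution is universal.
\end{proof}

In view of Section~\ref{sec-collapse}, the theorem needs only one more lemma.

\begin{lemma}\label{lem-absorb}
For $1\le i\le n$, let $\M_i$ be a standard mapping from $\bs_{i-1}$ to $\bs_i$,
and assume that $\M_n$ has no target constraints. Then
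$\M_1\circ\dots\circ\M_n$ is specified by an st-SO dependency.
\end{lemma}

\begin{proof}
We may take the schemas to be pairwise disjoint. Call the relations of
$\bs_1,\dots,\bs_{n-1}$ \emph{hidden}, and let $\Gamma$ be the set of all
constraints of the $\M_i$. Then $(I,J)$ is in the composition if and only if
$(I,K,J)\models\Gamma$ for some instance $K$ of the hidden relations.

\emph{Ranks.} For a position $p$ of $\bs_i$ with $0<i<n$, let $h(p)$ be the
largest number of special edges on a walk ending at $p$ in the dependency graph
of the target tgds of $\M_i$, as in~\cite{FKMP05}. It is finite, since by weak
acyclicity no walk repeats a special edge. Fix an integer $N$ larger than all
$h(p)$, and give $p$ the rank $\rho(p)=iN+h(p)\ge1$. Give the positions of
$\bs_0$ rank $0$, and let $d$ be the largest rank. Consider a tgd of $\Gamma$
with a hidden conclusion, a frontier variable $x$ at position $p$ of its premise,
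and a position $q$ of its conclusion. Then
\begin{equation}\label{eq-rank}
\begin{aligned}
\rho(p)&\le\rho(q)&&\text{if $x$ occurs at $q$ in the conclusion},\\
\rho(p)&<\rho(q)&&\text{if an existential variable occurs at $q$}.
\end{aligned}
\end{equation}
For target tgds this follows from the definition of $h$, and for st-tgds from the
choice of $N$.

\emph{The dependency.} Obtain $\Gamma'$ from $\Gamma$ by Skolemizing all tgds and
then replacing each hidden atom $R(\bar t\,)$ by the equality
$e_R(\bar t\,)=e'_R(\bar t\,)$, where $e_R$ and $e'_R$ are new function symbols.
Given $I$ and an interpretation of the Skolem symbols, let $V_j$ be the finite
set of values of the terms of depth at most $j$ over these symbols, with
variables ranging over $\dom(I)$. Thus
$\dom(I)=V_0\subseteq V_1\subseteq\cdots$, and each Skolem function sends tuples
over $V_j$ into $V_{j+1}$.

Let $\sigma$ say that there are functions under which $\Gamma'$ holds for all
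values of the variables in $V_d$. This can be written as an st-SO dependency. The
formulas that come from the st-tgds of $\M_1$ are safe, and we keep them as they
are. The other formulas have only equalities in their premises. In these we
replace the variables, in all possible ways, by terms of depth at most $d$ over
the Skolem symbols in which all variables are new and distinct, and we guard each
new variable $w$ by $\dom(w)$. Up to renaming, this gives finitely many clauses.

\emph{Correctness.} Assume that $(I,K,J)\models\Gamma$. Choose Skolem functions
that witness this, and let $e_R$ and $e'_R$ agree exactly on the tuples of $R$ in
$K$. Then $\Gamma'$ holds for all values of the variables, so
$(I,J)\models\sigma$.

Conversely, fix functions that witness $(I,J)\models\sigma$, and define the
finite instance
\[
K=\{R(\bar a)\mid R\text{ is hidden},\ e_R(\bar a)=e'_R(\bar a),
\text{ and the entry at each position $p$ is in }V_{\rho(p)}\}.
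\]
Take an assignment that satisfies the premise of a member of $\Gamma$ in $(I,K)$.
A variable at position $p$ of the premise has its value in
$V_{\rho(p)}\subseteq V_d$, and the corresponding premise in $\Gamma'$ holds. So
the corresponding conclusion in $\Gamma'$ holds. For an egd, or an st-tgd of
$\M_n$, we are done. For any other tgd, each atom $R(\bar t\,)$ of the Skolemized
conclusion satisfies $e_R(\bar t\,)=e'_R(\bar t\,)$. By~\eqref{eq-rank}, its
entry at position $q$ is either a variable with value in $V_{\rho(q)}$, or a
Skolem function applied to values in $V_{\rho(q)-1}$. So the atom holds in $K$.
Hence $(I,K,J)\models\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-standard}]
For (1)$\Rightarrow$(2), remove $\Sigma_t$ from the last mapping, apply
Lemma~\ref{lem-absorb}, and put $\Sigma_t$ back. Theorem~\ref{thm-denest} gives
(2)$\Rightarrow$(3). For (3)$\Rightarrow$(4), apply Lemma~\ref{lem-split} with
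$d=1$. Its egds are over the intermediate schema, so we may declare them target
constraints of $\M_1$; then add $\Sigma_t$ to $\M_2$. Finally, (4) is a special
case of (1).
\end{proof}

\section{A Negative Result: Equalities in Conclusions Are Needed}

It is shown in~\cite[Section 3]{AFN11} that SO tgds cannot replace st-SO
dependencies in Theorem~\ref{thm-standard}, even if we may restrict the source
and the target to arbitrary sets of instances. The following version uses a
single key dependency.

\begin{theorem}
Let $\M_{12}$ be specified by the st-tgd
$E(x,y)\to\exists z\,(R(x,z)\wedge R(y,z))$ and the key dependency
$R(x,y)\wedge R(x,z)\to y=z$. Let $\M_{23}$ be specified by
$R(x,z)\wedge R(y,z)\to T(x,y)$. Then no SO tgd, together with arbitrary source
and target constraints, specifies $\M_{12}\circ\M_{23}$.
\end{theorem}

\begin{proof}
View $I$ as an undirected graph. An intermediate instance gives each vertex
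exactly one $R$-value, which is constant on connected components, and it may give
different components different values. So $(I,J)$ is in the composition if and
only if $J$ contains $T(a,b)$ for all vertices $a,b$ in a common component of
$I$. In particular, every $I$ has a solution, and every $J$ is a solution for the
empty instance. The source and target constraints therefore exclude nothing, and
an SO tgd $\exists\bar f\,\Phi$ would have to specify the composition alone.

Let $m$ bound the number of relational atoms in a premise of $\Phi$, and let $I$
be a path with $m+1$ edges from $a$ to $b$. As in the chase of~\cite{FKPT05},
interpret $\bar f$ freely, that is, by injections whose ranges are disjoint from
each other and from $\dom(I)$. Distinct terms built from elements of $\dom(I)$
then have distinct values. The instance $K(I,\bar f)$ defined as
in~\eqref{eq-least} is a solution for $I$, so some instantiated clause produces
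$T(a,b)$. Its premise uses a set $I'\subsetneq I$ of at most $m$ facts. By
freeness, each equality in this premise has identical sides, and the terms in the
conclusion are $a$ and $b$ themselves. So the clause demands $T(a,b)$ from $I'$
under \emph{every} interpretation of $\bar f$, and all solutions for $I'$ contain
$T(a,b)$. This is a contradiction, since $I'$ does not connect $a$ to $b$.
\end{proof}

\section{Concluding Remarks}

We have reproved the denesting and expressiveness theorems of Arenas, Fagin and
Nash. Both denesting theorems come from one difference between function symbols
and existential quantifiers. A function must return the same value on equal
arguments, while an existential quantifier may use a different witness for each
way in which its premise was derived. Lemma~\ref{lem-split} trades function
symbols for existential quantifiers, and Lemma~\ref{lem-unfold} uses this freedom
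to let each witness depend on source values alone.

The constructions are effective, but repeated unfolding can produce large
formulas, and we claim no improvement in size. We have also not revisited the
particular chase procedure of~\cite[Section 5]{AFN11};
Corollary~\ref{cor-ptime} obtains universal solutions from the first-order
algorithm instead.

\end{document}
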